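# SOLVABILITY SETS OF MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McLinden identified the interior and the closure of the set of parameters for which a maximal monotone variational inequality in a reflexive Banach space is solvable. We ask which sets occur. A set whose convex hull has nonempty relative interior occurs if and only if it is an $F_\sigma$ containing that relative interior, and it then arises from convex minimization. Without the interior condition, convex minimization no longer suffices. In every reflexive space containing a topological direct sum of two infinite-dimensional closed subspaces, we construct a maximal monotone operator whose range is not the range of any subdifferential. In $\ell_2$ the example also excludes convex-concave minimax problems, and sums of a subdifferential and a bounded monotone linear operator. Finally, in every infinite-dimensional separable reflexive space, we obtain an everywhere stable problem whose parameters of nonuniqueness cannot be covered by countably many d.c. hypersurfaces.

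AMS Classification: 47H05, 49J40, 46B20, 26B25.

Key Words: maximal monotone operators, variational inequalities, stable solvability, nearly convex sets, differences of convex functions.

## SIGNIFICANCE AND EXPLANATION

The standard existence theorems for monotone variational inequalities closely resemble those for convex minimization. One may therefore wonder whether the two kinds of problem can be told apart merely by knowing which data admit a solution. We show that they cannot if some choice of data is stable, or if the dimension is finite, and in those cases we list all the possible sets of data. We then show by example that in Hilbert space they can.

---

**1. Introduction.** Throughout, $Z$ is a real reflexive Banach space and $W$ is its dual. Given a monotone operator $T$ from $Z$ into $W$ and a nonempty closed convex set $C\subset Z$ with normality operator $N_C$, consider for each $a\in W$ the problem

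$$\text{find } z \text{ such that } a\in T(z)+N_C(z).\tag*{$\mathcal V(a)$}$$

As in McLinden [5], we always assume that $T+N_C$ is maximal monotone, and we write $\Omega:=(T+N_C)^{-1}$ for the solution multifunction. Its effective domain $\mathcal D(\Omega)$ will be called a *solvability set*. The problem $\mathcal V(a)$ is *stable* if $a\in\operatorname{int}\mathcal D(\Omega)$, and *quasistable* if $a\in\operatorname{ri}\mathcal D(\Omega)$. We let both $T$ and $C$ vary, so the solvability sets are exactly the ranges of maximal monotone operators. Those arising from convex minimization are the ranges of subdifferentials or, by conjugacy, the sets $\mathcal D(\partial f)$ with $f$ convex on $W$.

McLinden's structure theorem [5, Theorem 3] says that $\mathcal D(\Omega)$ has the same interior and closure as the convex set $\operatorname{conv}T(C)+D$, where $D$ is the barrier cone of $C$. It also has the same relative interior when the latter set has one. The theorem makes no distinction between optimization problems and general monotone ones. We determine how much room it leaves for improvement.

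When some parameter is quasistable, there is exactly one further restriction: $\mathcal D(\Omega)$ is an $F_\sigma$. Every set meeting these restrictions arises from convex minimization (Theorem 1). This suggests that the two classes of solvability sets might always coincide. Our main result, Theorem 2, refutes this whenever $Z$ contains a topological direct sum of two infinite-dimensional closed subspaces. In $\ell_2\times\ell_2$ the example can be taken to be

$$\{(x,u)\mid u_k=2^{-k}\varphi(x)\text{ for all large odd }k,\quad u_k=0\text{ for all large even }k\}.$$

Here $\varphi$ is a $C^1$ function whose curvature is dominated by a monotone map, although on no ball is it dominated by a convex function.

Known results are collected in §2, and $\varphi$ is constructed in §3. Theorems 1 and 2 are proved in §4. In §5 the example in $\ell_2$ is strengthened to exclude minimax problems and problems with a bounded linear part. In §6 the function $\varphi$ is used to limit the possible improvements of the generic uniqueness statement [5, Proposition 2(c)].

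We write ri for the interior relative to the closed affine hull. Subdifferentials are always those of lower semicontinuous proper convex functions. A function is *d.c.* on an open convex set if it is a difference of two continuous convex functions there. We put $\operatorname{Sign}t:=\{t/|t|\}$ for $t\neq0$, $\operatorname{Sign}0:=[-1,1]$, and

$$\Delta F(x,y):=\tfrac12F(x+y)+\tfrac12F(x-y)-F(x).$$

**2. Facts about maximality and about the underlying spaces.**

PROPOSITION 1. *Let $\Omega$ be a maximal monotone operator from $W$ into $Z$.*

(a) *If $\operatorname{ri}\operatorname{conv}\mathcal D(\Omega)$ is nonempty, it equals $\operatorname{ri}\mathcal D(\Omega)$.*

(b) *Every monotone operator with domain $W$ is locally bounded.*

(c) *If $K$ is closed and convex and $\operatorname{conv}\mathcal D(\Omega)-K=W$, then $\Omega+N_K$ is maximal monotone.*

(d) *If $J$ is the duality map of an equivalent smooth and strictly convex norm on $W$, then $R:=(\Omega+J)^{-1}$ is singlevalued, hemicontinuous and defined on all of $Z$. In Hilbert space, with $J=I$,*
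$$\|Ry-Ry'\|^2\le\langle y-y',Ry-Ry'\rangle.\tag{2.1}$$

Part (a) is in [5, Corollary 3A] and goes back to Minty [6] and Rockafellar [8]. Part (b) is from [8], and (d) is from [10]. For (c), see [5, Proposition 1(b)] and Simons [11].

Adding $J$ to $\Omega$ changes neither its domain nor the set on which it is multivalued. By (d), every example below can therefore be realized with $C=Z$ and with $T$ singlevalued and hemicontinuous.

PROPOSITION 2. (a) *$W$ has an equivalent locally uniformly rotund norm. That is, $q:=\|\cdot\|^2$ satisfies*
$$q(b)+q(b_i)-2q\big(\tfrac12(b+b_i)\big)\to0\ \Longrightarrow\ b_i\to b.$$

(b) *For every infinite-dimensional Banach space $X$ and every $n$, there is a linear map $\pi_n$ from $X$ onto Euclidean $\mathbb R^n$ such that $\|\pi_n\|\le1$ and every unit vector has a preimage of norm at most $2$.*

(c) *Every infinite-dimensional closed subspace of $Z$ contains a normalized basic sequence $(e_k)$. For any such sequence and any $w\in W$, the norm of $w$ on $\operatorname{span}\{e_k\mid k>n\}$ tends to $0$ as $n\to\infty$.*

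Part (a) is Troyanski's theorem [12]. Part (b) is Dvoretzky's theorem applied to $X^*$, and (c) combines theorems of Mazur and James; see [1].

**3. Functions which admit a monotone control.** For a $C^1$ function $\varphi$ on a Banach space $X$, write
$$\rho(x,y):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle.$$
We say that a continuous map $B:X\to X^*$ *controls* $\varphi$ if

$$|\rho(x,y)|+|\rho(y,x)|\le\langle Bx-By,x-y\rangle\quad\text{for all }x,y.\tag{3.1}$$

Such a $B$ is monotone. It also controls $-\varphi$, and the sum of $\varphi$ and any continuous affine function. Controls can be added, multiplied by positive constants, and pulled back along continuous affine maps. A convex $C^1$ function is controlled by its gradient. For smooth $\varphi$ and $B$, Taylor's formula with integral remainder shows that (3.1) holds provided

$$|\varphi''(x)(h,h)|\le\langle B'(x)h,h\rangle\quad\text{for all }x,h.\tag{3.2}$$

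A control allows a monotone operator to jump across a level set.

LEMMA 1. *If $B$ controls $g$, $\lambda\in\operatorname{Sign}g(x)$ and $\mu\in\operatorname{Sign}g(y)$, then*
$$\langle Bx+\lambda\nabla g(x)-By-\mu\nabla g(y),\,x-y\rangle\ge0.$$

*Proof.* With $\rho$ formed from $g$, the left side equals
$$(\lambda-\mu)(g(x)-g(y))+\lambda\rho(x,y)+\mu\rho(y,x)+\langle Bx-By,x-y\rangle.$$
The first term is nonnegative, and by (3.1) so is the sum of the others. ∎

The next lemma contains the essential estimate. The bounds in (a) do not depend on the dimension, whereas the sum in (c) grows with it. Put $\gamma:=1/10$ and $c:=2^{-\gamma}-3^{-\gamma}>0$.

LEMMA 2. *For every $n$ there is a smooth function $\chi_n$ on Euclidean $\mathbb R^n$, with a control $G_n$, such that:*

(a) *$|\chi_n(x)|\le5(1+|x|)^2$, $\ |\nabla\chi_n(x)|\le5(1+|x|)$ and $|G_n(x)|\le21(1+|x|)$.*

(b) *The second derivative of $\chi_n$ is bounded on $\mathbb R^n$.*

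(c) *For $0\le t\le n$, the function $\chi_n$ takes a single value $c_t$ at the points $n^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)$ having $t$ nonzero entries, and*
$$\sum_{t=1}^n|c_t-c_{t-1}|\ge c\,n^{\gamma}.$$

*Proof.* Define
$$m_j:=1+\sum_{i\ge j}x_i^2,\qquad \chi(x):=\sum_{j=1}^n(-1)^jx_j^2m_j^{-\gamma},\qquad G(x)_j:=x_jm_j^{-\gamma}.$$
Since $x_j^2=m_j-m_{j+1}$, comparison with integrals gives

$$\sum_{i\ge j}x_i^2m_i^{-r}\le\frac{m_j^{1-r}}{1-r}\qquad(0<r<1),\tag{3.3}$$

$$\sum_{j\le i}x_j^2m_j^{-1-r}\le\Big(1+\frac1r\Big)m_i^{-r}\qquad(r>0).\tag{3.4}$$

In (3.4) the term $j=i$ is estimated separately by $m_i^{-r}$.

Fix $x,h\in\mathbb R^n$, and put $N:=\sum_jh_j^2m_j^{-\gamma}$ and $s_j:=\sum_{i\ge j}x_ih_i$. The Cauchy–Schwarz inequality and (3.3) with $r=1/2$ give
$$s_j^2\le2m_j^{1/2}\sum_{i\ge j}h_i^2m_i^{1/2}.$$
Interchanging the order of summation and using (3.4) with $r=\gamma+1/2$, we obtain

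$$\sum_jx_j^2s_j^2m_j^{-\gamma-2}\le2\sum_ih_i^2m_i^{1/2}\sum_{j\le i}x_j^2m_j^{-\gamma-3/2}\le6N.\tag{3.5}$$

A second use of Cauchy–Schwarz gives

$$\sum_j|x_jh_js_j|\,m_j^{-\gamma-1}\le\sqrt6\,N\le\tfrac52N.\tag{3.6}$$

Consequently
$$\langle G'(x)h,h\rangle=N-2\gamma\sum_jx_jh_js_jm_j^{-\gamma-1}\ge\tfrac12N.$$

The second derivative of $x_j^2m_j^{-\gamma}$ in the direction $h$ is
$$2h_j^2m_j^{-\gamma}-8\gamma x_jh_js_jm_j^{-\gamma-1}+4\gamma(\gamma+1)x_j^2s_j^2m_j^{-\gamma-2}-2\gamma x_j^2m_j^{-\gamma-1}\sum_{i\ge j}h_i^2.$$
Sum the absolute values of these terms over $j$. Using (3.6), (3.5), and (3.4) with $r=\gamma$, we get
$$|\chi''(x)(h,h)|\le(2+2+2.64+2.2)N\le9N.$$
Thus $18G$ controls $\chi$, by (3.2). Since $N\le|h|^2$, the second derivative of $\chi$ is bounded.

Now set
$$\chi_n(x):=n^{\gamma-1}\chi(\sqrt n\,x),\qquad G_n(x):=18\,n^{\gamma-1/2}G(\sqrt n\,x).$$
Then $G_n$ controls $\chi_n$, and (b) holds. By (3.3), $|G|^2\le\frac54m_1^{1-2\gamma}$, and by (3.4), $|\partial_i\chi(x)|\le4.2\,|G(x)_i|$. At the point $\sqrt n\,x$ one has $m_1\le n(1+|x|)^2$. Together with $\chi_n(0)=0$, these estimates give (a).

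At the points described in (c), we have $c_0=0$ and
$$c_t=(-1)^tn^{\gamma-1}\big(2^{-\gamma}-3^{-\gamma}+\dots\pm(t+1)^{-\gamma}\big)\qquad(t\ge1).$$
The alternating sum in parentheses is at least $c$. Hence $|c_t-c_{t-1}|\ge c\,n^{\gamma-1}$ for each $t$, which proves (c). ∎

PROPOSITION 3. *On every infinite-dimensional separable Banach space $X$ there is a $C^1$ function $\varphi$, with a control $B$, such that:*

(a) *$|\varphi(x)|\le(1+\|x\|)^2$, and $\|\nabla\varphi(x)\|$ and $\|Bx\|$ are at most $1+\|x\|$.*

(b) *On no open ball is there a continuous function $h$ such that $|\Delta\varphi(x,y)|\le\Delta h(x,y)$ whenever $x\pm y$ lie in the ball. In particular, $\varphi$ is d.c. on no open ball.*

*Proof.* Let $(x_k)$ be dense in $X$. We shall take $\varphi:=\sum_kF_k$, where
$$F_k(x):=\varepsilon_k\,\chi_{n_k}\big(k\,\pi_{n_k}(x-x_k)\big),$$
and let $B$ be the sum of the corresponding controls.

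Once $n=n_k$ is known, define a seminorm $V_k$ on functions as follows. For each $\sigma\in\{-1,1\}^n$, use Proposition 2(b) to choose $\xi_n(\sigma)$ with
$$\|\xi_n(\sigma)-x_k\|\le2/k,\qquad k\,\pi_n(\xi_n(\sigma)-x_k)=n^{-1/2}\sigma.$$
Let $\xi_t(\sigma)$ be the average of $\xi_n$ over $\sigma_{t+1},\dots,\sigma_n$. Given $\sigma_1,\dots,\sigma_{t-1}$, the point $\xi_{t-1}$ is the midpoint of the two possible values of $\xi_t$. With $\mathbb E$ denoting the average over $\sigma$, put
$$V_k(F):=\sum_{t=1}^n\mathbb E\,\big|\Delta F(\xi_{t-1},\xi_t-\xi_{t-1})\big|.$$
Lemma 2(c) gives $V_k(F_k)\ge c\,\varepsilon_kn_k^\gamma$. On the other hand, suppose $|\Delta F|\le\Delta h$ on the closed ball $U_k$ of radius $2/k$ about $x_k$. Then by telescoping,

$$V_k(F)\le\mathbb Eh(\xi_n)-h(\xi_0)\le2\sup_{U_k}|h|.\tag{3.7}$$

We choose the parameters inductively, $\varepsilon_k$ before $n_k$. By Lemma 2(a), we can take $\varepsilon_k>0$ so small that, whatever $n_k$ is,

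- $F_k$ and its control satisfy the bounds in (a) multiplied by $2^{-k}$;
- $V_i(F_k)\le2^{-k}$ for all $i<k$.

Next, Lemma 2(b) shows that $F:=F_1+\dots+F_{k-1}$ satisfies $|\Delta F|\le\Delta h$ for some continuous quadratic form $h$. By (3.7), $V_k(F)$ has a bound independent of $n_k$. We can therefore take $n_k$ so large that
$$V_k(F_k)\ge k+1+V_k(F_1+\dots+F_{k-1}).$$

The series for $\varphi$, $\nabla\varphi$ and $B$ converge uniformly on bounded sets. Hence $B$ controls $\varphi$ and (a) holds. By construction, $V_k(\varphi)\ge k$ for every $k$.

A function $h$ as in (b) would be bounded on some smaller open ball. That ball contains $U_k$ for infinitely many $k$, contradicting (3.7). Finally, if $\varphi=h_1-h_2$ with $h_1,h_2$ continuous and convex, then $h:=h_1+h_2$ would be such a function. ∎

Two ingredients of this section are classical. Estimate (3.5) is a discrete weighted form of Hardy's inequality [3]. Dyadic trees are an established means of showing that a function is not d.c.; see Kalton, Konyagin and Veselý [4]. What Lemma 2 adds is that a function can fail this test and still have a monotone control.

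**4. Main results: the general monotone case.** By Proposition 1(a), a problem has a quasistable parameter exactly when $\operatorname{ri}\operatorname{conv}\mathcal D(\Omega)\ne\emptyset$. The first theorem settles that case.

THEOREM 1. *Let $S\subset W$ satisfy $\operatorname{ri}\operatorname{conv}S\neq\emptyset$. The following are equivalent:*

(I) *$S$ is a solvability set.*

(II) *$S$ is an $F_\sigma$ in the norm topology and contains $\operatorname{ri}\operatorname{conv}S$.*

(III) *$S=\mathcal D(\partial f)$ for a lower semicontinuous proper convex function $f$ on $W$.*

*Proof.* Subdifferentials are maximal monotone, so (III) implies (I).

Assume (I). For each $k$, the set of those $a$ for which $\Omega(a)$ contains a point of norm at most $k$ is closed. Indeed, if $a_i\to a$ and the corresponding points $z_i$ converge weakly to $z$, then $(a,z)$ is monotonically related to $\Omega$, so $z\in\Omega(a)$. Thus $S$ is an $F_\sigma$, and Proposition 1(a) gives the rest of (II).

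Assume (II). Translate so that $0\in U:=\operatorname{ri}\operatorname{conv}S$. We may replace $W$ by the closed span of $S$, because extending a function by $+\infty$ off a closed subspace does not change its points of subdifferentiability. Let $1-d$ be the gauge of $U$. Then $d$ is continuous and concave, and
$$U=\{d>0\}\subset S\subset\{d\ge0\}.$$
Write $S\cap\{d=0\}$ as an increasing union of closed bounded sets $E_k$. Take $q$ from Proposition 2(a), and for each $e\in W$ choose a continuous affine minorant $\ell_e$ of $q$ with $\ell_e(e)=q(e)$. Define $f:=+\infty$ on $\{d<0\}$, and elsewhere

$$f(w):=\max\Big\{q(w)-\sqrt{d(w)},\ \ \sup_k\sup_{e\in E_k}\big[\ell_e(w)-k\,d(w)\big]\Big\}.\tag{4.1}$$

This function is convex and lower semicontinuous. It is at most $q$ on $\{d\ge0\}$ and equals $q$ on $\{d=0\}$. It is therefore continuous and subdifferentiable on $U$. It is also subdifferentiable at each $e\in E_k$, since the continuous convex minorant $\ell_e-kd$ touches it there.

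Now let $d(b)=0$ with $b\notin S$, and fix $n$. Since $b$ is at positive distance from $E_n$, local uniform rotundity provides $\delta>0$ such that
$$\ell_e(b)\le2q\big(\tfrac12(b+e)\big)-q(e)\le q(b)-\delta\quad\text{for all }e\in E_n.$$
These functions $\ell_e$ have a common Lipschitz constant, because $E_n$ is bounded.

At $b_t:=(1-t)b$ we have $d(b_t)=t$ and $q(b_t)\le q(b)$. For small $t>0$, the terms of (4.1) at $b_t$ satisfy the following bounds: the first is at most $q(b)-\sqrt t$, those with $k\le n$ are at most $q(b)-\delta/2$, and those with $k>n$ are at most $q(b)-nt$. Hence
$$f(b_t)\le f(b)-nt\quad\text{for all small }t>0.$$
As $n$ is arbitrary, $\partial f(b)=\emptyset$. Thus $\mathcal D(\partial f)=S$. ∎

COROLLARY 1A. *In $\mathbb R^n$, the ranges of maximal monotone operators and the ranges of subdifferentials are the same sets. They are the nonempty $\sigma$-compact sets which contain the relative interior of their convex hull.*

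For example, the open unit disc together with the boundary points of rational angle is a solvability set. The disc together with the remaining boundary points is not, although it is convex.

Rockafellar [9, §23] gave the standard example of a nonconvex set $\mathcal D(\partial f)$. It also uses a maximum involving a square root. Moffat, Moursi and Wang [7] study nearly convex sets systematically and construct further examples. We know of no earlier characterization.

The equivalence of (I) and (III) does not survive the removal of the interior condition.

THEOREM 2. *Suppose $Z$ has infinite-dimensional closed subspaces $Z_1$ and $Y$ whose sum is direct and closed. Then there is a dense solvability set $S\subset W$ which is not of the form $\mathcal D(\partial f)$. Equivalently, some maximal monotone operator on $Z$ has a dense range which is not the range of any subdifferential.*

The hypothesis holds in all infinite-dimensional Hilbert spaces and $L_p$ spaces, $1<p<\infty$. Among infinite-dimensional reflexive spaces it excludes only the hereditarily indecomposable ones [2], about which we make no claim.

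We first fix coordinates. Passing to subspaces, assume that $Z_1$ is separable and that $Y$ has a normalized basis $(e_k)$. Put
$$X:=Z_1^*,\qquad x(w):=w|_{Z_1},\qquad u_k(w):=\langle e_k,w\rangle.$$
The space $X$ is separable, and $X^*=Z_1$. By the Hahn–Banach theorem there are $e_k^*\in W$, biorthogonal to $(e_k)$ and vanishing on $Z_1$, with $\kappa:=\sup_k\|e_k^*\|<\infty$. We may assume that $e_k^*\to0$ weakly. To arrange this, pass to a weakly convergent subsequence, shrink $Y$ accordingly, and subtract the limit, which annihilates $Z_1+Y$.

LEMMA 3. *For each $k$, let $\varphi_k$ be a $C^1$ function on $W$ which depends only on $x,u_1,\dots,u_{k-1}$ and has a control $B_k$. Assume*

$$|\varphi_k(w)|\le2^{-k}(1+\|w\|)^2,\qquad\|\nabla\varphi_k(w)\|,\ \|B_kw\|\le2^{-k}(1+\|w\|).\tag{4.2}$$

*Put $g_k:=u_k-\varphi_k$. Then*

$$S:=\{w\in W\mid g_k(w)=0\text{ for all large }k\}\tag{4.3}$$

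*is a dense solvability set, and $x(S)=X$.*

*Proof.* We first show that every $w\in W$ is the limit of points $w_n$, defined for large $n$, such that

$$x(w_n)=x(w),\qquad u_j(w_n)=u_j(w)\ \ (j\le n),\qquad g_j(w_n)=0\ \ (j>n).\tag{4.4}$$

The natural projections of $Z_1\oplus Y$ onto the closed spans of $\{e_j\mid j>n\}$ are uniformly bounded. Compose $w$ with the $n$th projection, and let $v_n\in W$ be a norm-preserving extension. Then $\|v_n\|\to0$ by Proposition 2(c). For $j>n$ define recursively
$$t_j:=\varphi_j\Big(w-v_n+\sum_{n<i<j}t_ie_i^*\Big).$$
If $\|v_n\|\le1$ and $\kappa2^{-n}(3+\|w\|)^2\le1$, induction and (4.2) give $|t_j|\le2^{-j}(3+\|w\|)^2$. The points $w_n:=w-v_n+\sum_{j>n}t_je_j^*$ then satisfy (4.4) and converge to $w$. In particular $S$ is dense and $x(S)=X$.

Let $\bar B:=\sum_kB_k$, and define
$$\Omega_0(w):=\Big\{\bar Bw+\sum_k\lambda_k\nabla g_k(w)\ \Big|\ \lambda_k\in\operatorname{Sign}g_k(w)\text{ for all }k,\ \ \lambda_k=0\text{ for large }k\Big\}.$$
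This operator has domain $S$, and it is monotone by Lemma 1. Let $\Omega$ be any maximal monotone extension. It suffices to prove that $\mathcal D(\Omega)\subset S$.

Let $z\in\Omega(w)$, and suppose $g_k(w)$ is nonzero, with sign $\sigma$. Take $0<t<|g_k(w)|$ and put $w':=w-t\sigma e_k^*$, so that $g_k(w')$ also has sign $\sigma$. Approximate $w'$ by points $w_n$, $n>k$, as in (4.4). Choose $\lambda_j\in\operatorname{Sign}g_j(w')$ for each $j$.

For $j\le n$, the function $g_j$ is invariant under translation in the direction $w_n-w'$. Hence
$$\bar Bw_n+\sum_{j\le n}\lambda_j\nabla g_j(w')\in\Omega_0(w_n),\qquad\langle\nabla g_j(w'),w_n-w'\rangle=0\quad(j\le n).$$
Moreover, $\langle\nabla g_j(w'),e_k^*\rangle$ is $0$ for $j<k$ and $1$ for $j=k$. For $j>k$ its absolute value is at most $\kappa2^{-j}(1+\|w'\|)$. Monotonicity therefore gives
$$\langle z-\bar Bw_n,w-w_n\rangle\ge t\sigma\sum_{j\le n}\lambda_j\langle\nabla g_j(w'),e_k^*\rangle\ge t\big(1-\kappa2^{-k}(1+\|w'\|)\big).$$
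Let $n\to\infty$, divide by $t$, and let $t\to0$. The result is
$$|\langle z-\bar Bw,e_k^*\rangle|\ge1-\kappa2^{-k}(1+\|w\|).$$
Since $e_k^*\to0$ weakly, this can hold for only finitely many $k$. Thus $w\in S$. ∎

Let $\varphi$ be the function on $X$ given by Proposition 3, and take

$$\varphi_k(w):=2^{-k}\varphi(x(w))\quad\text{for odd }k.\tag{4.5}$$

These functions meet the requirements of Lemma 3. Theorem 2 follows from the next lemma on taking $\varphi_k:=0$ for even $k$.

LEMMA 4. *If the functions in Lemma 3 satisfy (4.5), then $S$ is not of the form $\mathcal D(\partial f)$.*

*Proof.* Suppose $S=\mathcal D(\partial f)$. Adding $\|\cdot\|^2$ to $f$ does not change this set, so assume that $f(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. For $(\xi,\mu)\in X\times Z$ put

$$h(\xi,\mu):=\min\{f(w)-\langle\mu,w\rangle\mid x(w)=\xi\}.\tag{4.6}$$

The minimum is finite because $x(S)=X$, and it is attained by weak compactness. The function $h(\cdot,\mu)$ is convex, and its sublevel sets are weakly compact, being the images of those of $f-\mu$. It is thus finite and lower semicontinuous on $X$, hence continuous.

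Every minimizer $w$ in (4.6) belongs to $S$. Indeed, let $p\in Z_1$ be a subgradient of $h(\cdot,\mu)$ at $\xi$. For every $w'$,
$$f(w')-\langle\mu,w'\rangle\ge h(x(w'),\mu)\ge f(w)-\langle\mu,w\rangle+\langle p,w'-w\rangle,$$
so $\mu+p\in\partial f(w)$. Consequently $X\times Z$ is the union of the sets
$$A_n:=\{(\xi,\mu)\mid\text{some minimizer has }u_k=2^{-k}\varphi(\xi)\text{ for all odd }k\ge n\}.$$

Each $A_n$ is closed. To see this, let $(\xi_i,\mu_i)\in A_n$ tend to $(\xi,\mu)$, with minimizers $w_i$ as in the definition. Let $w_i'$ be minimizers for $(\xi_i,\mu)$. These are bounded, since $h(\xi_i,\mu)\to h(\xi,\mu)$. Hence
$$f(w_i)-\langle\mu_i,w_i\rangle\le f(w_i')-\langle\mu_i,w_i'\rangle\to h(\xi,\mu).$$
So the $w_i$ are bounded too, and any weak cluster point is a minimizer for $(\xi,\mu)$ with the required coordinates.

By Baire's theorem, some $A_n$ contains a set $V\times\{\mu\mid\|\mu-\mu_0\|\le r\}$, with $V$ an open ball and $r>0$. Fix an odd $k\ge n$ and a point $\xi\in V$. At any $t$, the concave function $t\mapsto h(\xi,\mu_0+te_k)$ has $-u_k(w)$ as a supergradient, for each corresponding minimizer $w$. It therefore has the supergradient $-2^{-k}\varphi(\xi)$ at every $t\in[0,r]$, and so it is affine there with that slope. This gives
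$$\varphi(\xi)=\frac{2^k}{r}\big[h(\xi,\mu_0)-h(\xi,\mu_0+re_k)\big]\quad\text{for all }\xi\in V.$$
Thus $\varphi$ is d.c. on $V$, contrary to Proposition 3(b). ∎

In Hilbert space, no closed densely defined linear operator $L$ could serve in Theorem 2. Such an operator has the same range as $(LL^*)^{1/2}$, which is a subdifferential.

**5. Refinements: the minimax and linear cases.** Two further classes of problems are prominent in [5].

In a *minimax problem*, $Z$ is a topological direct sum $Z_+\oplus Z_-$, and $\Omega^{-1}$ is the monotone operator induced by a closed proper convex-concave function on $Z_+\times Z_-$. Each $\Omega(a)$ is then a set of saddle points, and hence a product of a subset of $Z_+$ and a subset of $Z_-$.

In a *problem with a bounded linear part*, $\Omega^{-1}=L+\partial F$ with $L$ bounded, linear and monotone. This includes variational inequalities for $L$ over arbitrary closed convex sets. In particular it includes the complementarity problems and linear programs of [5, §§5–6] whose operators are bounded.

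THEOREM 3. *In $Z=W=\ell_2$ there is a solvability set which is not the solvability set of any convex minimization problem, any minimax problem, or any problem with a bounded linear part.*

To define it, take an orthogonal decomposition $Z=Z_1\oplus Y$ into infinite-dimensional subspaces. Let $e_k=e_k^*$ be an orthonormal basis of $Y$, and adjoin an orthonormal basis of $Z_1$ to obtain a basis $(b_i)$ of $Z$. Let $\mathcal A$ consist of the normalizations of all vectors $b_i+b_j$, with $i=j$ allowed.

For even $k$, choose $a_k\in\mathcal A$ lying in $Z_1+\operatorname{span}\{e_1,\dots,e_{k-1}\}$, in such a way that each element of $\mathcal A$ occurs infinitely often. Put

$$\varphi_k(w):=2^{-k-1}\langle a_k,w\rangle^2\quad\text{for even }k.\tag{5.1}$$

These convex functions are controlled by their gradients and satisfy (4.2). Let $S$ be the set (4.3) determined by (4.5) and (5.1). The next lemma applies to *every* problem having this solvability set.

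LEMMA 5. *Let $\Omega$ be maximal monotone with $\mathcal D(\Omega)=S$, and put $R:=(\Omega+I)^{-1}$. Let $P$ be the orthogonal projection onto a finite-dimensional subspace $E$. Then there are an open set $U\subset Z$, an index $k_0$ and a vector $\eta\in E^\perp$ such that:*

(a) *$g_k(Ry)=0$ for all $y\in U$ and $k\ge k_0$.*

(b) *$PR(U\cap(\eta+E))$ has nonempty interior in $E$.*

(c) *Let $k\ge k_0$ be even and $y\in U$. Put $w:=Ry$, $z:=y-w$ and $\nu:=\nabla g_k(w)$. If $|t|\le1$ and $y+t\nu\in U$, then $z+t\nu\in\Omega(w)$.*

*Proof.* Write $Q:=I-P$, and consider the continuous map $\Theta y:=PRy+Qy$. It is onto. Indeed, let $\xi\in E$ and $\eta\in E^\perp$, and put $K:=\xi+E^\perp$. Since $S$ is dense, $P(\operatorname{conv}S)=E$, so $\operatorname{conv}S-K=Z$. By Proposition 1(c) and (d), there are $w\in K$ and $z\in\Omega(w)$ with $\eta\in w+z+E$. Then $\Theta(w+z)=\xi+\eta$.

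For $y\in Z$, with $w=Ry$ and $z=y-w$, put $\Lambda y:=Pz+Qw$. For two such points,

$$\langle\Lambda y-\Lambda y',\Theta y-\Theta y'\rangle=\langle z-z',w-w'\rangle+\|Q(w-w')\|^2\ge\|Q(w-w')\|^2.\tag{5.2}$$

Thus $\Lambda\Theta^{-1}$ is monotone and everywhere defined, hence locally bounded. By (5.2) and the identity $Pw=P\Theta y$, the point $w$ is a continuous function $\omega$ of $\Theta y$.

The values of $\omega$ lie in $S$. By Baire's theorem, there are an open ball $O$ and an index $k_0$ such that $g_k\circ\omega=0$ on $O$ for all $k\ge k_0$. Take $U:=\Theta^{-1}(O)$, and let $\eta$ be the image under $Q$ of the center of $O$. This gives (a) and (b).

For (c), let $w':=R(y+t\nu)$. The quadratic function $g_k$ vanishes at both $w$ and $w'$, so
$$\langle\nu,w'-w\rangle=2^{-k-1}\langle a_k,w'-w\rangle^2.$$
By (2.1),
$$\|w'-w\|^2\le t\langle\nu,w'-w\rangle\le\tfrac12\|w'-w\|^2.$$
Hence $w'=w$, which says that $z+t\nu\in\Omega(w)$. ∎

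*Proof of Theorem 3.* By Lemmas 3 and 4, $S$ is a solvability set which does not arise from convex minimization. We show that any problem of the other two kinds having solvability set $S$ would be a minimization problem. For even $k$,

$$\nabla g_k(w)=e_k-2^{-k}\langle a_k,w\rangle a_k.\tag{5.3}$$

*The linear case.* Let $\Omega^{-1}=L+\partial F$. Absorb the symmetric part of $L$ into $\partial F$, so that $L$ is skew-symmetric. Fix $a\in\mathcal A$, apply Lemma 5 with $E=\operatorname{span}\{a\}$, and choose an even $k\ge k_0$ with $a_k=a$. In the notation of part (c), for all small $t$,
$$w-Lz\in\partial F(z),\qquad w-Lz-tL\nu\in\partial F(z+t\nu).$$
These two subgradients take the same value on $\nu$. The subgradient inequalities between $z$ and $z+t\nu$ are therefore equalities, and the second subgradient also belongs to $\partial F(z)$. Thus $z\in\Omega(w-tL\nu)$, that is,
$$R(y-tL\nu)=w-tL\nu.$$
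By part (a), $g_j(w-tL\nu)=0$ for all small $t$ and all $j\ge k_0$. The coefficient of $t^2$ gives $\langle a_j,L\nu\rangle=0$ for all even $j\ge k_0$. Hence $L\nu=0$.

By part (b), this holds at two points $w$ with different values of $\langle a,w\rangle$. Subtracting and using (5.3), we get $La=0$. Since $a\in\mathcal A$ was arbitrary, $L=0$.

*The minimax case.* Let $\Pi$ be the projection onto $Z_+$ along $Z_-$. If $\Pi$ is $0$ or $I$, then $\Omega^{-1}$ is a subdifferential. Otherwise some $a\in\mathcal A$ is not an eigenvector of $\Pi$. Apply Lemma 5 to the plane $E:=\operatorname{span}\{a,\Pi a\}$, and choose an even $k\ge k_0$ with $a_k=a$.

Fix $y\in U$. By part (c), $\Omega(w)$ contains $z$ and $z\pm\tau\nu$ for some $\tau>0$. Being a product set, it also contains $z\pm\tau\Pi\nu$. For any $y'$, with $w':=Ry'$ and $z':=y'-w'$, monotonicity then gives

$$\tau\,|\langle\Pi\nu,w'-w\rangle|\le\langle z'-z,w'-w\rangle\le\|y'-y\|^2.\tag{5.4}$$

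On the open planar set $U\cap(\eta+E)$, consider the Lipschitz functions
$$\alpha(y):=\langle a,Ry\rangle,\qquad\beta(y):=\langle\Pi a,Ry\rangle,\qquad\zeta(y):=2^k\langle\Pi e_k,Ry\rangle.$$
By (5.3) and (5.4), $\nabla\zeta=\alpha\nabla\beta$ almost everywhere. Taking the curl in the sense of distributions shows that the Jacobian of $(\alpha,\beta)$ vanishes almost everywhere. By the area formula, the image of $(\alpha,\beta)$ has measure zero. But $a$ and $\Pi a$ form a basis of $E$, so by part (b) this image has nonempty interior. This is a contradiction. ∎

McLinden observes in [5, §1] that monotone problems reach beyond minimization and minimax. Theorem 3 shows that the solvability set alone can reveal this. It does not address unbounded linear operators, and we do not have a description of all solvability sets with empty relative interior.

**6. Application to nonuniqueness in stable problems.** By [5, Proposition 2(c)], the stable parameters having more than one solution form a meager set. In separable spaces more is known. Zajíček [14] showed that this set can be covered by countably many Lipschitz hypersurfaces. For convex minimization he showed that countably many d.c. hypersurfaces suffice [15]. Here a *d.c. hypersurface* is a set
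$$\{y+\delta(y)v\mid y\in W_0\},$$
where $W_0$ is a closed hyperplane through the origin, $v\notin W_0$, and $\delta$ is d.c. on $W_0$.

For monotone operators, Veselý [13] improved the covering hypersurfaces to ones with an additional finite-convexity property. To our knowledge, it has remained undecided whether they can be taken d.c.

THEOREM 4. *Let $Z$ be separable, reflexive and infinite-dimensional. There is a problem with $\mathcal D(\Omega)=W$, and a $C^1$ hypersurface $\Gamma\subset W$, such that $\mathcal V(a)$ has more than one solution for every $a\in\Gamma$, and $\Gamma$ cannot be covered by countably many d.c. hypersurfaces.*

*Proof.* Write $W=X\times\mathbb R$, and take $\varphi$ and $B$ on $X$ from Proposition 3. Put $g(x,u):=u-\varphi(x)$ and $\Gamma:=\{g=0\}$. By Lemma 1, the operator
$$(x,u)\mapsto(Bx,0)+\operatorname{Sign}(g(x,u))\,\nabla g(x,u)$$
is monotone. It is defined everywhere, and on $\Gamma$ its values are nondegenerate segments. Let $\Omega$ be a maximal monotone extension.

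Suppose $\Gamma$ is covered by countably many d.c. hypersurfaces. These are closed, so by Baire's theorem one of them contains the graph of $\varphi$ over an open ball $V\subset X$. That hypersurface is the zero set of a function $\theta=H_1-H_2$, where $H_1,H_2$ are continuous and convex on $W$ and
$$\theta(w+tv)=\theta(w)+t\quad\text{for all }w,t.$$
Put $H:=H_1+H_2$ and $\tilde H(x):=H(x,\varphi(x))$. Let $m(x)$ be the right derivative of $H(x,\cdot)$ at $\varphi(x)$. The function $m$ is finite and upper semicontinuous, so it has a point of continuity $x_0\in V$. Put $w_0:=(x_0,\varphi(x_0))$.

Near $w_0$, the function $\theta$ is Lipschitz and vanishes on $\Gamma$, so $|\theta|$ is at most a constant times $|g|$. Since $\theta(w_0+tv)=t$, it follows that $\langle\nabla g(w_0),v\rangle\ne0$. Hence, for $w$ near $w_0$, the intermediate value theorem gives a small $t$ with $w+tv\in\Gamma$. Necessarily $t=-\theta(w)$. As $g$ is locally Lipschitz, there is $K>0$ such that

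$$|g(w)|\le K|\theta(w)|\quad\text{for all }w\text{ near }w_0.\tag{6.1}$$

Let $x\pm y$ be near $x_0$, and let $w_\pm$ be the points of $\Gamma$ above them. Their midpoint is $\bar w=(x,\varphi(x)+\Delta\varphi)$, where all second differences are taken at $(x,y)$. Since $\theta(w_\pm)=0$, convexity gives
$$|\theta(\bar w)|\le\tfrac12H(w_+)+\tfrac12H(w_-)-H(\bar w)\le\Delta\tilde H-m(x)\,\Delta\varphi.$$
Also $g(\bar w)=\Delta\varphi$, so (6.1) yields
$$|\Delta\varphi|\le K\,\Delta\big(\tilde H-m(x_0)\varphi\big)+K\,|m(x)-m(x_0)|\,|\Delta\varphi|.$$
On a small ball about $x_0$ we have $K|m(x)-m(x_0)|\le1/2$. There the continuous function $h:=2K(\tilde H-m(x_0)\varphi)$ satisfies $|\Delta\varphi|\le\Delta h$, contrary to Proposition 3(b). ∎

The operator used here is the monotone counterpart of the convex functions with a prescribed d.c. hypersurface of singularities constructed in [15]. Theorem 4 relies on the growth with dimension in Lemma 2(c), and it says nothing about the corresponding question in $\mathbb R^n$.
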